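\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\eop}{\hfill\rule{0.22cm}{0.22cm}\par\medskip}
\newenvironment{dem}{\noindent{\bf Proof. }}{\eop}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}
\title{\bf Forgetting the pre-change past in Poisson autoregressions\\ with bounded intensity and no contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
A count series is arbitrary up to a time $k^*$ and follows a Poisson autoregression of infinite order afterwards. Kengne and Ngongo approximate such a series in $L^1$ by the stationary solution driven by the same Poisson processes. They assume that the Lipschitz coefficients satisfy both $\sum\alpha_j<1$ and $\alpha_j=O(j^{-\gamma})$ with $\gamma>3/2$. We study how far these two conditions can be relaxed when the intensity is bounded above and away from zero and the past has bounded mean.
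The error at time $k^*+\ell$ is $O(\ell^{1-\gamma})$ if $\gamma>3/2$, however large $\sum\alpha_j$ is, and also if $\sum\alpha_j\le1$ and $\gamma>1$. This order is attained.
The two conditions cannot be relaxed together. For every $\varepsilon>0$, we construct a model with $\sum\alpha_j\le1+\varepsilon$ and $\alpha_j=O(j^{-\gamma})$ for all $\gamma<3/2$ which never forgets: after any stationary ergodic past with mean in a prescribed compact interval of $(0,\infty)$, the post-change sample mean converges to the pre-change mean. The case $\gamma=3/2$, $\sum\alpha_j>1$ is left open.

\section{Introduction}
Let $(N_t)_{t\in\Z}$ be independent Poisson processes of rate one, and let $Y=(Y_t)_{t\in\Z}$ be a series of counts such that
\begin{equation}\label{model}
Y_t=N_t(\lambda_t)\quad\text{with}\quad\lambda_t=f(Y_{t-1},Y_{t-2},\dots)\quad\text{for all }t>k^*.
\end{equation}
Up to the change-point $k^*$, the series is not modelled. One expects the new dynamics to take over, so that $Y$ approaches a stationary process $\tilde Y$ which solves
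\begin{equation}\label{stat}
\tilde Y_t=N_t\big(f(\tilde Y_{t-1},\tilde Y_{t-2},\dots)\big)\quad\text{for all }t\in\Z.
\end{equation}
Denote by $\alpha_j$ the Lipschitz coefficient of $f$ at lag $j$. The process $\tilde Y$ exists when $\alpha=\sum\alpha_j<1$; see Doukhan and Wintenberger \cite{DW} and Doukhan {\it et al.} \cite{DFT}. Following a remark in \cite{DK}, Kengne and Ngongo \cite[Lemma 7.1]{KN} proved that
\begin{equation}\label{KNbound}
\E|Y_{k^*+\ell}-\tilde Y_{k^*+\ell}|\le C\inf_{1\le p\le\ell}\Big\{\alpha^{\ell/p}+\sum_{j\ge p}\alpha_j\Big\}.
\end{equation}
Their likelihood theory after a change, and the consistency of their monitoring scheme, are derived from this bound. They work under two conditions on the memory: the contraction $\alpha<1$, and the decay $\alpha_j=O(j^{-\gamma})$ with $\gamma>3/2$. The bound (\ref{KNbound}) is then $O((\log\ell/\ell)^{\gamma-1})$. It says nothing once $\alpha\ge1$.

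\medskip
Our first contribution is that, for $f$ bounded above and away from zero, either condition alone is enough. The error is $O(\ell^{1-\gamma})$ whenever $\gamma>3/2$, and also whenever $\alpha\le1$ and $\gamma>1$. The main case is $3/2<\gamma\le2$ with $\alpha$ arbitrary.
For $\gamma>2$, two trajectories can be made to coalesce; see Br\'emaud and Massouli\'e \cite{BM96} for Hawkes processes and Bressaud {\it et al.} \cite{BFG} for chains of infinite order.
The exponent $3/2$ corresponds to the square summability condition of Johansson and \"Oberg \cite{JO}. That condition and its refinements \cite{BCJO,GGT,GT} give uniqueness and mixing \emph{in law}, but do not compare trajectories driven by the same noise. The distinction matters: Doukhan and Truquet \cite{DT} exhibit uniformly ergodic autoregressions for which such a comparison fails.
Our proof uses a moment inequality for Lipschitz functions of the trajectory. The concentration bounds of Chazottes {\it et al.} \cite{CGT} do not supply it, since they need a contraction or summable variations.

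\medskip
The second contribution is an example which shows where these improvements stop. It has $\alpha\le1+\varepsilon$, and $\alpha_j=O(j^{-\gamma})$ for every $\gamma<3/2$. It has a continuum of stationary regimes, and the series keeps its pre-change mean for ever.
Several stationary laws for a positive continuous kernel were first obtained by Bramson and Kalikow \cite{BK}. Hulse \cite{Hu} obtained them with coefficients summing to at most $1+\varepsilon$. Berger {\it et al.} \cite{BHS} obtained them, for each $p>2$, with variations in $\ell^p$; their kernel uses markers and majority votes, and the estimate concerns the joint effect of all remote lags, not the coefficients $\alpha_j$. To our knowledge, no earlier example has summable and polynomially decaying coefficients. The binary version of ours contains both statements at once (Corollary \ref{corbin}).
It starts from the critical linear models of Br\'emaud and Massouli\'e \cite{BM01} and Hammond and Sheffield \cite{HS}. These conserve their mean, but their kernels are not bounded away from zero.

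\medskip
Section 2 gives the assumptions and two examples. Section 3 states the approximation theorem, and Section 4 presents the model that never forgets. Section 5 contains concluding remarks, and all proofs are gathered in Section 6.

\section{Assumptions and examples}
\subsection{Assumptions}
Write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$ and $u^+=\max(u,0)$. All solutions are adapted to a filtration $(\F_t)$ such that $N_t$ is $\F_t$-measurable and independent of $\F_{t-1}$. The link $f:\N_0^\N\to[0,\infty)$ is measurable.

\medskip
\noindent{\bf Assumption A($\gamma$):} There are $\alpha_j\ge0$ with $\alpha_j=O(j^{-\gamma})$ such that
\[
|f(y)-f(y')|\le\sum_{j\ge1}\alpha_j|y_j-y'_j|\quad\text{for all }y,y'\in\N_0^\N.
\]
{\bf Assumption U:} $f\le\bar c$ for some $\bar c<\infty$.

\medskip
\noindent{\bf Assumption D:} $f\ge\underline c$ for some $\underline c>0$.

\medskip
\noindent Assumption A($\gamma$) does not restrict the size of $\sum\alpha_j$. Assumption D is also made in \cite{KN}, whereas U is not. Without contraction some growth condition is needed, as the explosive link $f(y)=1+2y_1$ shows. Of the pre-change series we require only
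\begin{equation}\label{past}
\sup_{t\le k^*}\E Y_t<\infty.
\end{equation}

\subsection{Examples}
\subsubsection{Threshold autoregression with saturation}
For $r\in\N$, $\phi_0>0$ and $0\le\phi_j=O(j^{-\gamma})$ with $\gamma>1$, let
\begin{equation}\label{thr}
\lambda_t=\phi_0+\sum_{j\ge1}\phi_j\min(Y_{t-j},r).
\end{equation}
This is the threshold model of \cite{KN} with zero slopes above the threshold. It satisfies A($\gamma$), U and D, with $\alpha_j=\phi_j$.

\subsubsection{Bounded response to a linear predictor}
Let $\lambda_t=\Phi(\sum_{j\ge1}\phi_jY_{t-j})$, where $\Phi:\R\to[\underline c,\bar c]$ is Lipschitz, $\underline c>0$, and $\phi_j=O(j^{-\gamma})$ with $\gamma>1$. (Set $\lambda_t=\underline c$ if the series does not converge absolutely.) The three assumptions hold, whatever the signs of the $\phi_j$ and the slope of $\Phi$.

\section{Approximation by the stationary regime}
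\begin{Theo}\label{forget}
Assume A($\gamma$), U and one of the following conditions:
\[
\text{(i) }\ \gamma>3/2\text{ and D holds};\qquad\qquad\text{(ii) }\ \gamma>1\text{ and }\sum_{j\ge1}\alpha_j\le1.
\]
Then (\ref{stat}) has an almost surely unique solution, and it has the stationary ergodic form $\tilde Y_t=H(N_t,N_{t-1},\dots)$. If $Y$ satisfies (\ref{model}) and (\ref{past}), then
\[
\E|Y_{k^*+\ell}-\tilde Y_{k^*+\ell}|\le C\ell^{1-\gamma}\quad\text{for all }\ell\ge1,
\]
where $C$ depends only on $f$, $\gamma$ and the supremum in (\ref{past}).
\end{Theo}
Under a strict contraction, this order follows from a classical renewal estimate. Part (ii) reduces to that estimate, while part (i) needs a different argument. The order cannot be improved, however weak the feedback is.

\begin{Prop}\label{low}
Consider (\ref{thr}) with $r=1$ and $\phi_j=aj^{-\gamma}$ for $j\ge1$, where $a>0$ and $\gamma>1$. Let $Y_t=0$ for $t\le k^*$. Then every solution $\tilde Y$ of (\ref{stat}) satisfies
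\[
\E|Y_{k^*+\ell}-\tilde Y_{k^*+\ell}|\ge\frac{a(1-e^{-\phi_0})}{\gamma-1}\,\ell^{1-\gamma}\quad\text{for all }\ell\ge1.
\]
\end{Prop}

\section{A past that is never forgotten}
The next theorem shows that neither the exponent $3/2$ in (i) nor the constant $1$ in (ii) can be improved.

\begin{Theo}\label{never}
Let $0<\mu_-<\mu_+<\infty$ and $0<\varepsilon<\min(1,\mu_-)$. There is a link $f$ with values in $[\mu_--\varepsilon,\mu_++\varepsilon]$ whose Lipschitz coefficients satisfy
\[
\sum_{j\ge1}\alpha_j\le1+\varepsilon\qquad\text{and}\qquad\alpha_j=O(j^{-\gamma})\ \text{ for every }\gamma<3/2,
\]
and such that the following holds for every $\mu\in[\mu_-,\mu_+]$.
\begin{enumerate}
\item[(a)] If $Y$ satisfies (\ref{model}) and $(Y_t)_{t\le k^*}$ is any stationary ergodic count series with mean $\mu$, then
\[
\frac1n\sum_{\ell=1}^nY_{k^*+\ell}\xrightarrow[n\to\infty]{a.s.}\mu.
\]
\item[(b)] There is a stationary ergodic Poisson autoregression with link $f$ and mean $\mu$.
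\end{enumerate}
\end{Theo}

Here is the idea. A linear link whose coefficients sum to one conserves the mean, but it is neither bounded nor bounded away from zero. We split such a link into time scales and clip it at each scale. Clipping is rare, but it creates a drift which could erase the mean in the long run. We therefore subtract in advance the \emph{expected} future effect of the clipping, so that only martingale and telescoping terms remain. This expectation refers to the model being defined, and $f$ is obtained as a fixed point.

\medskip
Consider now the parametric change-point model of \cite{KN} for the family $f_\theta=a+bf$, $\theta=(a,b)$, with $f$ as in Theorem \ref{never}. Write $f^t_\theta=f_\theta(Y_{t-1},Y_{t-2},\dots)$.

\begin{cor}\label{corinfo}
Let the parameter change at $k^*$ from $\theta_0^*=(\mu,0)$ to $\theta_1^*=(0,1)$, where $\mu\in[\mu_-,\mu_+]$. For every integrable stationary process $\tilde Y$ on the same probability space,
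\[
\liminf_{n\to\infty}\frac1n\sum_{\ell=1}^n\E|Y_{k^*+\ell}-\tilde Y_{k^*+\ell}|\ge|\mu-\E\tilde Y_0|.
\]
Moreover, the conditional Fisher information for $b$ satisfies
\[
\frac1n\sum_{t=k^*+1}^{k^*+n}\frac1{f^t_\theta}\Big(\frac{\partial f^t_\theta}{\partial b}\Big)^2\,\Big|_{\theta=\theta_1^*}\xrightarrow[n\to\infty]{a.s.}\mu.
\]
\end{cor}
Thus no stationary law determined by $\theta_1^*$ approximates the post-change data for all $\theta_0^*$. The limiting information depends on the \emph{pre-change} parameter, so the matrix $\widetilde\Sigma$ of \cite[Theorem 3.2]{KN}, which depends on the post-change parameter only, has no counterpart here.

\begin{cor}\label{corbin}
If moreover $\mu_++\varepsilon<1$, Theorem \ref{never} holds with the Bernoulli law in place of the Poisson law. Hence there is a uniformly positive kernel on two letters whose single-site oscillations sum to at most $1+\varepsilon$, whose variations belong to $\ell^p$ for every $p>2$, and which has a continuum of ergodic stationary laws.
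\end{cor}

\section{Concluding remarks}
Fix $\gamma>1$ and $A>0$, and consider all links which satisfy A($\gamma$), U, D and $\sum\alpha_j\le A$. If $\gamma>3/2$ or $A\le1$, each of them forgets any past of bounded mean at the rate $\ell^{1-\gamma}$, and this rate is optimal in the class. If $\gamma<3/2$ and $A>1$, the class contains a link that never forgets. We have not settled the case $\gamma=3/2$, $A>1$. Theorem \ref{forget} does not cover unbounded links. The link of Theorem \ref{never} is not explicit and is not shown to be monotone. It rules out the approximation by one stationary regime, but we do not claim that it makes the maximum likelihood estimator inconsistent.

\section{Proofs of main results}
We take $k^*=0$, and constants $C$ may change from line to line. The Poisson law with mean $\lambda$ is $\nu_\lambda$. The pasts $\xi_t=(Y_t,Y_{t-1},\dots)$, $t\ge0$, form a Markov chain. We write $P^y$ and $\E^y$ for the law of $(Y_t)_{t\ge1}$ and its expectation when $\xi_0=y$. The \emph{copies started from $y$ and $y'$} are the solutions $Y,Y'$ with these pasts and the same $N_t$. Given $\F_{t-1}$, the variable $|Y_t-Y'_t|$ is Poisson with mean $|\lambda_t-\lambda'_t|$.

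\paragraph{Preliminary results under condition (i)}
In this paragraph and in Lemmas \ref{mix}--\ref{infl}, we assume A($\gamma$), U and D with $\gamma>3/2$. Put $\gamma'=\gamma-1/2>1$.

The variables $Z_t=N_t(\bar c)$ are i.i.d., and $Y_t\le Z_t$ for $t\ge1$. Choose $B\in\N$ with $\E e^{Z_1-B}\le1/2$, and set
\[
Q(y)=\sup_{k\ge0}\sum_{j=1}^k(y_j-B),\qquad\B_M=\{y:Q(y)\le M\}.
\]
The set $\B_M$ is compact in the product topology, and $Q(\xi_{t+1})=(Q(\xi_t)+Y_{t+1}-B)^+$. Hence every copy started in $\B_M$ satisfies $Q(\xi_t)\le W_t$, where
\[
W_0=M,\qquad W_{t+1}=(W_t+Z_{t+1}-B)^+.
\]
We have $\E e^{W_{t+1}}\le1+\frac12\E e^{W_t}$, and $W$ moves as a random walk while it is positive. Therefore
\begin{equation}\label{W}
\E e^{W_t}\le2\ \text{ if }W_0=0,\qquad P(W_{t+1}>0,\dots,W_{t+g}>0)\le2^{-g}\,\E e^{W_t}.
\end{equation}
Along a common trajectory, the intensities at time $t$ computed from the pasts $y$ and $y'$ differ by at most $d_t(y,y')=\sum_{j\ge1}\alpha_{t+j-1}|y_j-y'_j|$. Suppose that $y,y'\in\B_M$ share their first $k\ge0$ coordinates. Since $\sum_{j\le i}|y_j-y'_j|\le2(B+M)i$, summation by parts against the non-increasing weights $(t+\max(j,k)-1)^{-\gamma}$ gives
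\begin{equation}\label{dt}
d_t(y,y')\le C(1+M)(t+k)^{1-\gamma}.
\end{equation}

The first lemma adapts the absolute continuity argument of \cite{JO,GGT}. Let $\|\cdot\|_{>g}$ be the total variation distance on $\sigma(Y_t,\,t>g)$.

\begin{lem}\label{mix}
For every $M$ there is $C_M$ such that $\E^y|F|\le C_M(\E^{y'}F^2)^{1/2}$ for all $y,y'\in\B_M$ and all measurable $F=F(Y_1,Y_2,\dots)$. Moreover, $\sup_{y\in\B_M}\|P^y-P^0\|_{>g}\to0$ as $g\to\infty$.
\end{lem}
\begin{dem}
We have $\sum_z\nu_\lambda(z)^2/\nu_{\lambda'}(z)=\exp\{(\lambda-\lambda')^2/\lambda'\}$. So the likelihood ratios of $P^y$ to $P^{y'}$ form a martingale whose second moments are at most $\exp\{\sum_td_t(y,y')^2/\underline c\}$. By (\ref{dt}) and $\gamma>3/2$, the exponent is bounded on $\B_M\times\B_M$, and it is $O(k^{3-2\gamma})$ when $y$ and $y'$ share $k\geq1$ coordinates. This proves the first claim, by the Cauchy--Schwarz inequality. It also shows that $y\mapsto P^y$ is continuous in total variation on $\B_M$.

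Let $A$ be a tail event with $0<P^0(A)<1$, and write $A=\{(Y_{t+1},Y_{t+2},\dots)\in A_t\}$. By L\'evy's theorem, $P^{\xi_t}(A_t)\to\mathbf 1_A$ almost surely under $P^0$. By (\ref{W}), $P^0(\xi_t\notin\B_{M'})\le2e^{-M'}$. For $M'$ large, we can thus find pasts $y^t,z^t\in\B_{M'}$ with $P^{y^t}(A_t)\to1$ and $P^{z^t}(A_t)\to0$. This contradicts the first claim, so the tail $\sigma$-field is trivial under $P^0$. The reversed martingale theorem, applied to $dP^y/dP^0$, gives $\|P^y-P^0\|_{>g}\downarrow0$. By Dini's theorem the convergence is uniform on $\B_M$.
\end{dem}

Say that $F:\N_0^n\to\R$ has \emph{weights} $w\in[0,\infty)^n$ if $|F(x)-F(x')|\le\sum_jw_j|x_j-x'_j|$. Let $\sigma_q(n)$ be the supremum of $\|F-\E^yF\|_{L^q(P^y)}$ over $y\in\B_0$, $s\ge0$ and $F=F(Y_{s+1},\dots,Y_{s+n})$ with $\|w\|_2\le1$. It is non-decreasing in $n$ and $q$, and at most $C_q\sqrt n$. The next proof is a doubling argument in the manner of \cite{Ib,BCC}.

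\begin{lem}\label{mom}
For all $q\in\N$ and $\epsilon>0$, $\sigma_q(n)=O(n^\epsilon)$. Consequently, if $F=F(Y_{s+1},\dots,Y_{s+n})$ has weights $w$, then
\begin{equation}\label{conc}
\|F-\E^0F\|_{L^q(P^y)}\le C_{q,\epsilon}\,n^\epsilon\|w\|_2\quad\text{for all }y\in\B_0.
\end{equation}
\end{lem}
\begin{dem}
Let $n$ be large, $g=\lceil\log^2n\rceil$, $y\in\B_0$, and $F=F(Y_{s+1},\dots,Y_{s+2n})$ with $\|w\|_2\le1$. Let $U$ be the block of the first $n$ arguments and $V$ the block of the last $n-2g$. Replacing the other $2g$ arguments by zero gives a function $G(U,V)$ with $\|F-G\|_q\le C_qg$. The Euclidean norms $a$ and $b$ of the weights of the two blocks satisfy $a^2+b^2\le1$.

Let $A$ be the event that $W$ vanishes at some time in $(s+n,s+n+g]$. Let $\tau$ be the first such time, with $\tau=s+n+g$ outside $A$. By (\ref{W}), $P(A^c)\le2^{1-g}$. Let $\Lambda$ be the law of $(Y_{g+1},\dots,Y_{n-g})$ under $P^0$, and $\Lambda_\tau$ the law of $V$ given $\F_\tau$. Condition further at time $s+n+g$. On $A$, the total variation distance between $\Lambda_\tau$ and $\Lambda$ is then at most
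\[
\varphi_n=\inf_M\Big\{2e^{-M}+\sup_{z\in\B_M}\|P^z-P^0\|_{>g}\Big\},
\]
and $\varphi_n\to0$ by Lemma \ref{mix}.

On $A$ we have $\xi_\tau\in\B_0$, so $G(U,\cdot)$ has standard deviation at most $\sigma_2(n)$ under both laws. If $m$ is its mean under either law, the Cauchy--Schwarz inequality on the complement of the common part gives
$|\int(G(U,\cdot)-m)\,d(\Lambda_\tau\wedge\Lambda)|\le\sqrt{\varphi_n}\,\sigma_2(n)$.
The common part has mass at least $1/2$. With $\bar G(u)=\int G(u,v)\Lambda(dv)$, it follows that
\[
|\E(G\mid\F_\tau)-\bar G(U)|\le4\sqrt{\varphi_n}\,\sigma_2(n)\quad\text{on }A.
\]
Also $\|\mathbf 1_{A^c}(G-\bar G(U))\|_q\le C_q\sqrt n\,2^{-g/(2q)}\le C_q$. Put $X_1=\bar G(U)-\E\bar G(U)$ and $X_2=\mathbf 1_A(G-\E(G\mid\F_\tau))$. We obtain
\[
F-\E\bar G(U)=X_1+X_2+X_3\quad\text{with}\quad\|X_3\|_q\le4\sqrt{\varphi_n}\,\sigma_2(n)+C_qg.
\]
The variable $X_1$ is centred and $\F_\tau$-measurable, with $\|X_1\|_i\le a\sigma_i(n)$ for all $i$. Given $\F_\tau$, the variable $X_2$ is centred, with $L^i$ norm at most $b\sigma_i(n)$. For $q=2$, orthogonality gives
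\[
\sigma_2(2n)\le(1+4\sqrt{\varphi_n})\,\sigma_2(n)+C\log^2n,
\]
whence $\sigma_2(n)=O(n^\epsilon)$ for every $\epsilon$. For $q\ge3$, the binomial formula gives $\E|X_1+X_2|^q\le\sigma_q(n)^q+2^q\sigma_{q-1}(n)^q$. Centring $X_3$ at most doubles its norm, so
\[
\sigma_q(2n)\le\sigma_q(n)+2\sigma_{q-1}(n)+8\sigma_2(n)+C_q\log^2n.
\]
The first claim follows by induction on $q$. For (\ref{conc}), apply Lemma \ref{mix} to $|F-\E^0F|^q$ with $y'=0$.
\end{dem}

\begin{lem}\label{run}
There is $p>0$ such that, for all $y,y'\in\B_0$ and $L\in\N$, the copies started from $y$ and $y'$ agree at all times in $(L^3,L^3+L]$ with probability at least $p$.
\end{lem}
\begin{dem}
Put $s=L^3$. For a word $\omega=(\omega_1,\dots,\omega_L)$, let $x_\ell$, $x'_\ell$ and $x^0_\ell$ be the values of $f(\omega_{\ell-1},\dots,\omega_1,\cdot)$ at $\xi_s$, $\xi'_s$ and $0$. Let $\underline x_\ell=\min(x_\ell,x'_\ell)$. Given $\F_s$, both copies follow $\omega$ with probability $\prod_\ell\nu_{\underline x_\ell}(\omega_\ell)e^{-|x_\ell-x'_\ell|}$. Sum over $\omega$ and apply Jensen's inequality with respect to $P^0(d\omega)$. The Kullback--Leibler divergence of $\nu_\lambda$ from $\nu_{\lambda'}$ is at most $(\lambda-\lambda')^2/\lambda'$, so
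\begin{equation}\label{jens}
-\log P(\text{agreement}\mid\F_s)\le\sum_{\ell=1}^L\int\Big(|x_\ell-x'_\ell|+\frac{(\underline x_\ell-x^0_\ell)^2}{\underline c}\Big)P^0(d\omega).
\end{equation}
Fix $\omega$. By (\ref{W}) and (\ref{dt}), $\E(\underline x_\ell-x^0_\ell)^2\le C\ell^{2-2\gamma}$. In $x_\ell$ and $x'_\ell$, replace all but the first $\ell^3$ coordinates of $\xi_s$ and $\xi'_s$ by zero. By (\ref{dt}), this costs at most $C\ell^{3-3\gamma}$ in $L^1$. What remains is the same function of $\ell^3$ consecutive values of each copy, with $\|w\|_2\le C\ell^{-\gamma'}$. By (\ref{conc}),
\[
\E|x_\ell-x'_\ell|\le C\ell^{3-3\gamma}+C_\epsilon\ell^{3\epsilon-\gamma'}.
\]
For small $\epsilon$, all these bounds are summable in $\ell$. So the right-hand side of (\ref{jens}) has expectation bounded uniformly in $y,y',L$. A second use of Jensen's inequality concludes the proof.
\end{dem}

The next lemma shows that the effect of changing one observation is summable. It takes the place of the contraction.

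\begin{lem}\label{infl}
Let $0<b<\gamma'$. There is $C$ such that, for all $M\ge0$ and all $y,y'\in\B_M$ which differ only in their first coordinate, the copies started from $y$ and $y'$ satisfy $\E|Y_n-Y'_n|\le Ce^Mn^{-b}$ for all $n\ge1$.
\end{lem}
\begin{dem}
Fix $0<\epsilon<1/6$ with $\gamma'-6\epsilon\ge b$, and put $\eta=\epsilon\min(\gamma'-1,1)/2$ and $L=\lceil n^\epsilon\rceil$. We may take $n$ large. In Steps 1--3 we prove that
\begin{equation}\label{aim}
P(Y_n\ne Y'_n)\le Cn^{-b}\quad\text{whenever }y,y'\in\B_0\text{ and }\textstyle\sum_j|y_j-y'_j|\le n^\eta.
\end{equation}
An event is called \emph{negligible} if its probability is $O(n^{-r})$ for every $r$, uniformly in all other variables.

\medskip
\emph{Step 1: long agreements are frequent.} By (\ref{W}), outside a negligible event, any $\lfloor L/2\rfloor$ consecutive times in $[1,n]$ contain a zero of $W$. Fix an interval of $L^4$ times in $[1,n]$. From its beginning, repeat the following trial: wait for a zero of $W$, then let $L^3+L$ steps pass. By Lemma \ref{run}, each trial ends with $L$ agreements with conditional probability at least $p$. Outside the negligible event above, the first $\lfloor L/2\rfloor$ trials end within the interval. They all fail with probability at most $(1-p)^{\lfloor L/2\rfloor}$. Thus, outside a negligible event, every interval of $L^4$ times in $[1,n]$ contains $L$ consecutive agreements.

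\medskip
\emph{Step 2: after a long agreement, the intensities are close.} For $1\le s<t\le n$ and a word $\omega$ of length $t-s-1$, put
\[
F_\omega(x_1,\dots,x_s)=f(\omega_{t-s-1},\dots,\omega_1,x_s,\dots,x_1,y).
\]
Its weights satisfy $\|w\|_2\le C(t-s)^{-\gamma'}$. Call $(x,\omega)$ \emph{bad} if $|F_\omega(x)-\E^0F_\omega|>n^\eta(t-s)^{-\gamma'}$. Let $X$ be either copy, and $X_{1:s}=(X_1,\dots,X_s)$. On $\{W_s=0\}$, Lemma \ref{mix} compares the law of $X_{s+1:t-1}$ given $\F_s$ with $P^0$. Together with Jensen's inequality and Fubini's theorem, it gives
\[
P\big(W_s=0,\ (X_{1:s},X_{s+1:t-1})\text{ is bad}\big)\le C\sup_\omega P\big((X_{1:s},\omega)\text{ is bad}\big)^{1/2}.
\]
By (\ref{conc}) with large $q$, this event is negligible. We discard it for all $s,t$ and for both copies.

Suppose now that the copies agree at times $t-\ell+1,\dots,t-1$, where $L<\ell\le t\le n$. By Step 1, $W$ has a zero $s$ with $t-\ell<s\le t-\ell/2$. The word $\omega=Y_{s+1:t-1}$ is common to both copies. We have $\lambda_t=F_\omega(Y_{1:s})$ and $|\lambda'_t-F_\omega(Y'_{1:s})|\le d_t(y,y')\le Cn^\eta\ell^{-\gamma}$. Hence, outside a negligible event, for all such $t$ and $\ell$,
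\begin{equation}\label{haz}
|\lambda_t-\lambda'_t|\le h(\ell):=C_1n^\eta\ell^{-\gamma'}\mathbf 1_{\{\ell>L\}}.
\end{equation}
For large $n$, $\sum_\ell h(\ell)\le Cn^\eta L^{1-\gamma'}\le1/2$.

\medskip
\emph{Step 3: a renewal bound.} Count $0$ as a time of disagreement, and consider the spacings between successive disagreements. Call a spacing \emph{long} if it exceeds $L$. Call a long spacing of length $\ell$, ending at $t$, \emph{regular} if $|\lambda_t-\lambda'_t|\le h(\ell)$. Let $S_i$ be the stopping time at which a run of agreements reaches length $L$ for the $i$th time. If the $i$th long spacing is regular with length $\ell$, the copies disagree at time $S_i+\ell-L$ although their intensities are within $h(\ell)$ of each other. Given $\F_{S_i}$, this has probability at most $h(\ell)$. So the first $k$ long spacings are regular with lengths $\ell_1,\dots,\ell_k$ with probability at most $\prod_ih(\ell_i)$.

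Suppose that $Y_n\ne Y'_n$ and that no discarded event occurs. Let $k$ be the number of long spacings up to time $n$. They are all regular by (\ref{haz}). By Step 1, their total length lies in $[n-(k+1)L^4,n]$. The case $k\ge L$ has probability at most $2^{-L}$. Otherwise $(k+1)L^4\le L^5\le n/2$, and $k\geq1$. Among $k$ numbers with sum $m\ge n/2$, one is at least $n/(2k)$, so the $k$-fold convolution of $h$ satisfies
$h^{*k}(m)\le k2^{1-k}C_1n^\eta(2k/n)^{\gamma'}$.
Summing over $k$ and over $m\in[n-L^5,n]$ gives a bound $CL^5n^{\eta-\gamma'}\le Cn^{-b}$. This proves (\ref{aim}).

\medskip
\emph{Step 4.} Let $y,y'$ be as in the statement. Since $|\lambda_n-\lambda'_n|\le\bar c$, we have $\E|Y_n-Y'_n|\le CP(Y_n\ne Y'_n)$. The claim is therefore trivial if $M>n^{\eta/2}$. Otherwise, start $W$ at $M$ and let $\tau\ge1$ be its first zero. By (\ref{W}), the event $\{\tau>2n^{\eta/2}+1\}$ is negligible. Outside it, $\xi_\tau$ and $\xi'_\tau$ belong to $\B_0$, and their $\ell^1$ distance is at most $2B(\tau+1)\le(n-\tau)^\eta$. Apply (\ref{aim}) from time $\tau$, with $n-\tau\ge n/2$ in place of $n$.
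\end{dem}

\paragraph{Proof of Theorem \ref{forget}}
Let $Y^{[m]}$ vanish for $t\le-m$ and follow the recursion (\ref{model}) for $t>-m$. We show below that
\begin{equation}\label{core}
\E|Y_n-Y^{[0]}_n|\le Cn^{1-\gamma},
\end{equation}
where $C$ depends on the past only through a bound on (\ref{past}).

This is enough. Indeed, after a shift of time, (\ref{core}) gives $\E|Y_t^{[m']}-Y_t^{[m]}|\le C(t+m)^{1-\gamma}$ for $m'>m>-t$. So $Y_t^{[m]}$ has an $L^1$ limit of the form $\tilde Y_t=H(N_t,N_{t-1},\dots)$. By A($\gamma$) and dominated convergence, the intensities also converge in $L^1$, and $\tilde Y$ solves (\ref{stat}). Every solution of (\ref{stat}) has means at most $\bar c$, so by (\ref{core}) it is the limit of $Y^{[m]}$. This gives uniqueness. Applying (\ref{core}) to both $Y$ and $\tilde Y$ gives the stated bound.

\medskip
\emph{Proof of (\ref{core}) under (i).} For $s\ge0$, let $X^{(s)}$ vanish for $t\le0$, coincide with $Y$ for $1\le t\le s$, and follow the recursion from its own past for $t>s$. Then $X^{(0)}=Y^{[0]}$ and $X^{(n)}_n=Y_n$. The processes $X^{(s)}$ and $X^{(s-1)}$ coincide before time $s$. At time $s$, their intensities differ by at most
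\[
\Gamma_s=\sum_{j\ge s}\alpha_jY_{s-j},
\]
which is $\F_0$-measurable with $\E\Gamma_s\le Cs^{1-\gamma}$. Their pasts at time $s$ lie in $\B_{W_s}$, where $W_0=0$.

Put $\Delta=|X_s^{(s)}-X_s^{(s-1)}|$. For $\lambda,\lambda'\le\bar c$, we have $\E(|N_s(\lambda)-N_s(\lambda')|e^{Z_s})=|\lambda-\lambda'|\,\E e^{Z_s+1}$. Moreover $W_s\le W_{s-1}+Z_s$, and $W_{s-1}$ is independent of $\F_0$. Hence $\E(\Delta e^{W_s})\le Cs^{1-\gamma}$. Choose $b$ with $\max(1,\gamma-1)<b<\gamma'$. Lemma \ref{infl}, applied conditionally on $\F_s$, yields
\[
\E|Y_n-Y_n^{[0]}|\le\sum_{s=1}^n\E|X_n^{(s)}-X_n^{(s-1)}|\le C\sum_{s=1}^ns^{1-\gamma}(n-s+1)^{-b}\le Cn^{1-\gamma}.
\]

\emph{Proof of (\ref{core}) under (ii).} Put $\Delta_t=|Y_t-Y_t^{[0]}|$ and $u_t=\E\Delta_t$; the sequence $(u_t)_{t\in\Z}$ is bounded. We may fix $i$ with $\alpha_i>0$. For $t\ge1$, the two intensities differ by at most $\min(\alpha_i\Delta_{t-i},\bar c)+\sum_{j\ne i}\alpha_j\Delta_{t-j}$. The function $\Psi(x)=\E\min(N_1(x),\bar c/\alpha_i)$ is non-decreasing and subadditive, and $\Psi(x)<x$ for $x>0$. Since the $\Delta_t$ are integers, $\Psi(\alpha_i\Delta_t)\le\Psi(\alpha_i)\Delta_t$. Thus, for $t>i$,
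\[
u_t\le\sum_{j\ne i}\alpha_ju_{t-j}+\alpha_i\Big(\Psi(\alpha_i)u_{t-2i}+\sum_{j\ne i}\alpha_ju_{t-i-j}\Big)=:\sum_{j\ge1}\alpha'_ju_{t-j}.
\]
Here $\alpha'_j=O(j^{-\gamma})$ and $\rho=\sum\alpha'_j\le1-\alpha_i(\alpha_i-\Psi(\alpha_i))<1$. Choose $a\in(0,1)$ with $\rho a^{1-\gamma}<1$. For $x>i$, the function $\bar u(x)=\sup_{t\ge x}u_t$ satisfies $\bar u(x)\le\rho\,\bar u(ax)+Cx^{1-\gamma}$. By iteration, $x^{\gamma-1}\bar u(x)$ is bounded. \eop

\paragraph{Proof of Proposition \ref{low}}
The link is non-decreasing, so $Y_t\le\tilde Y_t$ for all $t$, by induction. Therefore
$\E|Y_\ell-\tilde Y_\ell|\ge\sum_{j\ge\ell}\phi_jP(\tilde Y_{\ell-j}\ge1)\ge a(1-e^{-\phi_0})\sum_{j\ge\ell}j^{-\gamma}$. \eop

\paragraph{Construction of the link of Theorem \ref{never}}
The notation of the preceding lemmas is not used again. Put $J=[\mu_--\varepsilon,\mu_++\varepsilon]$. Let $\kappa$ be a large integer, depending only on $\mu_\pm$ and $\varepsilon$. Unless stated otherwise, the indices $i,k$ are at least $\kappa$. Set $\delta_{\kappa-1}=R_{\kappa-1}=1$ and
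\[
\begin{gathered}
\delta_k=2^{-k}\delta_{k-1},\qquad\beta_k=\delta_{k-1}-\delta_k,\qquad R_k=4^kk^{20}R_{k-1},\\
T_k=k2^kR_k,\qquad\eta_k=k^{-2},\qquad\pi_k=e^{-k^3}.
\end{gathered}
\]
Then $\sum\beta_k=1$. Also $\log T_k\le Ck^2$ with an absolute constant, so $\pi_k$ is eventually smaller than any power of $1/T_k$.

Let $\psi_k(z)=\min(z,k^4)$ and $\tau_k(\lambda)=\lambda-\sum_z\nu_\lambda(z)\psi_k(z)$. Besides the fact that $\nu_\lambda$ has mean $\lambda$, we use only the following properties of the Poisson laws. For $\lambda,\lambda'\in J$ and $\kappa$ large,
\begin{equation}\label{fam}
\|\sqrt{\nu_\lambda}-\sqrt{\nu_{\lambda'}}\|_{\ell^2}\le C_J|\lambda-\lambda'|,\qquad\max\big\{\tau_k(\lambda),\ |\tau_k'(\lambda)|,\ \nu_\lambda([k^4,\infty))\big\}\le\pi_k.
\end{equation}
Indeed, the norm is at most $|\sqrt\lambda-\sqrt{\lambda'}|$, and the three other quantities are at most $e^{(e-1)\lambda-k^4}$.

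On the compact space $\Omega=(\N_0\cup\{\infty\})^\N$, define moving averages and a metric by
\[
\begin{gathered}
m_k(y)=\sum_{j\ge1}e_{k,j}\psi_k(y_j),\qquad e_{k,j}=\frac1{R_k}\Big(1-\frac1{R_k}\Big)^{j-1},\\
\varrho(y,y')=\sum_k\beta_k\sum_{j\ge1}e_{k,j}|\psi_k(y_j)-\psi_k(y'_j)|.
\end{gathered}
\]
This metric induces the product topology. It does not increase when the same symbol is put in front of $y$ and $y'$. The notation $\Lip$ refers to $\varrho$.

Let $I_k=[\mu_--s_k,\mu_++s_k]$ with $s_k=2\sum_{i>k}\eta_i$, for $k\ge\kappa-1$. We may assume that $I_{\kappa-1}\subset J\subset(0,\kappa^4]$. Put $h_k(u)=\int_0^{u^+}\min(1,x/(2\eta_k))\,dx$; the function $\sqrt{h_k}$ is $k$-Lipschitz. Define the clipping map
\[
\phi_k(w)=w+h_k(\min I_k-\eta_k-w)-h_k(w-\max I_k-\eta_k).
\]
It is $1$-Lipschitz with values in $I_{k-1}$, and it is the identity within distance $\eta_k$ of $I_k$. For each $y\in\Omega$, the contraction principle gives a unique bounded solution $(v_k)_{k\ge\kappa-1}$ of
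\begin{equation}\label{vk}
v_{k-1}=\phi_k(w_k),\qquad w_k=(1-2^{-k})m_k+2^{-k}v_k.
\end{equation}
Thus $v_k\in I_k$ and $m_k,w_k\in[0,k^4]$. Write $v_{k-1}=w_k+r_k$ and $r_k=r_k^+-r_k^-$, where $r_k^+$ and $r_k^-$ are the two $h_k$ terms of $\phi_k(w_k)$. Then
\begin{equation}\label{rk}
|r_k|=r_k^++r_k^-\le k^4\,\mathbf 1_{\{|m_k-v_k|>\eta_k\}}.
\end{equation}
Since $\delta_{k-1}w_k=\beta_km_k+\delta_kv_k$, iterating (\ref{vk}) gives
\begin{gather}
v_{\kappa-1}=\sum_{i<k}(\beta_im_i+\delta_{i-1}r_i)+\delta_{k-1}v_{k-1},\label{tel}\\
|v_{k-1}(y)-v_{k-1}(y')|\le|w_k(y)-w_k(y')|\le\sum_{i\ge k}\frac{\beta_i}{\delta_{k-1}}|m_i(y)-m_i(y')|\le\frac{\varrho(y,y')}{\delta_{k-1}}.\label{lipv}
\end{gather}
For $f:\Omega\to J$, let $P_fF(y)=\sum_z\nu_{f(y)}(z)F(z,y)$ be the transition operator of $(\xi_t)$, and set
\[
c_k[f]=\min(\pi_k,P_f^{T_k}r_k^+)-\min(\pi_k,P_f^{T_k}r_k^-).
\]

\begin{lem}\label{fix}
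For $\kappa$ large, there is $f:\Omega\to J$ with $\Lip f\le1+\varepsilon$ such that
\begin{equation}\label{fp}
f=v_{\kappa-1}+\sum_k\big(\beta_k\tau_k(f)-\delta_{k-1}c_k[f]\big).
\end{equation}
\end{lem}
\begin{dem}
By the Arzel\`a--Ascoli theorem, the functions $f:\Omega\to J$ with $\Lip f\le1+\varepsilon$ form a compact convex set $\mathcal K$ for the uniform norm. Denote the right-hand side of (\ref{fp}) by $\mathcal Tf$. By (\ref{fam}), each of its terms is continuous in $f$, and the series converges uniformly. So $\mathcal T$ is continuous. The values of $\mathcal Tf$ are within $s_{\kappa-1}+2\sum\pi_k$ of $[\mu_-,\mu_+]$, hence in $J$ for $\kappa$ large.

Let $f\in\mathcal K$ and $0\le F\le k^4$. The number $\sqrt{P_fF(y)}$ is the $\ell^2$ norm of $z\mapsto\sqrt{\nu_{f(y)}(z)}\sqrt{F(z,y)}$. The triangle inequality and (\ref{fam}) give
\[
\Lip\sqrt{P_fF}\le\Lip\sqrt F+2C_Jk^2.
\]
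By (\ref{lipv}), $\Lip(r_k^\pm)^{1/2}\le k/\delta_{k-1}$. The map $x\mapsto\min(\pi_k,x^2)$ is $2\sqrt{\pi_k}$-Lipschitz. Therefore
\[
\Lip\mathcal Tf\le1+\sum_k\Big(2\pi_k+4\sqrt{\pi_k}\,\big(k+2C_Jk^2T_k\big)\Big)\le1+\varepsilon
\]
for $\kappa$ large. Schauder's theorem gives a fixed point of $\mathcal T$ in $\mathcal K$.
\end{dem}

Fix this $f$ and write $c_k=c_k[f]$. For a function $F$ on $\Omega$, write $F(t)=F(\xi_t)$. In particular,
\begin{equation}\label{ma}
m_k(t+1)-m_k(t)=\big(\psi_k(Y_{t+1})-m_k(t)\big)/R_k.
\end{equation}
The next lemma shows that $m_k$ tracks $v_k$ from \emph{every} initial past. As a result, the cut-off at $\pi_k$, which was needed for the Lipschitz bound, is never active.

\begin{lem}\label{track}
For $\kappa$ large, the following holds for all $k\geq\kappa$ and $y\in\Omega$. With $P^y$-probability at least $1-\pi_k/k^4$,
\begin{equation}\label{trk}
|m_k(t)-v_k(t)|\le\frac{\eta_k}2+e^{-kt/T_k}|m_k(0)-v_k(0)|\quad\text{for all }0\le t\le T_k.
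\end{equation}
Moreover,
\begin{equation}\label{cons}
\sup_{t\ge T_k}P^y\big(|m_k(t)-v_k(t)|>\eta_k\big)\le\pi_k/k^4,\qquad P_f^{T_k}|r_k|\le\pi_k,\qquad c_k=P_f^{T_k}r_k.
\end{equation}
\end{lem}
\begin{dem}
Since $e^{-k}k^4\le\eta_k/2$, the statement (\ref{cons}) follows from (\ref{trk}), the Markov property and (\ref{rk}). We prove (\ref{trk}) by induction, assuming (\ref{cons}) for all $i<k$. The constants below are absolute. Put $\epsilon=\eta_k/10$ and
\[
D(n)=\sum_{t=0}^{n-1}\big(\psi_k(Y_{t+1})-v_{k-1}(t)\big).
\]

\emph{Step 1: a conservation law.} Let $H=\sum_{i<k}\beta_iR_im_i$ and
\[
S_{t+1}=\sum_{i<k}\beta_i\psi_i(Y_{t+1})+\delta_{k-1}\psi_k(Y_{t+1})\in[0,k^4],\qquad\zeta_{t+1}=S_{t+1}-\E(S_{t+1}\mid\F_t).
\]
By (\ref{ma}) and (\ref{tel}),
\[
H(t+1)-H(t)+\delta_{k-1}\big(\psi_k(Y_{t+1})-v_{k-1}(t)\big)=S_{t+1}-v_{\kappa-1}(t)+\sum_{i<k}\delta_{i-1}r_i(t).
\]
We have $\E(S_{t+1}\mid\F_t)=f(t)-\sum_{i<k}\beta_i\tau_i(f(t))-\delta_{k-1}\tau_k(f(t))$. By (\ref{fp}), this equals $v_{\kappa-1}(t)-\sum_{i<k}\delta_{i-1}c_i(t)$ up to an error of at most $4\delta_{k-1}\pi_k$. Summing over $t$, we get for $n\le T_k$
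\begin{equation}\label{law}
\delta_{k-1}D(n)=\sum_{t=1}^n\zeta_t-H(n)+H(0)+\sum_{i<k}\delta_{i-1}\sum_{t=0}^{n-1}\big(r_i(t)-c_i(t)\big)+\mathcal E_n,
\end{equation}
where $|\mathcal E_n|\le4\delta_{k-1}T_k\pi_k\le\delta_{k-1}$.

\medskip
\emph{Step 2: $D$ is small.} Fix $n\le T_k$. By the Azuma--Hoeffding inequality, $|\sum_{t\le n}\zeta_t|\le k^6\sqrt{T_k}$ except with probability $2e^{-2k^4}$. Also $0\le H\le k^4\sum_{i<k}\delta_{i-1}T_i$.

For $i<k$, put $U_t=r_i(t+T_i)-c_i(t)$. The sums $\sum_{t<n}(r_i(t)-c_i(t))$ and $\sum_{t<n}U_t$ differ by at most $2k^4T_i$. The variable $U_t$ is $\F_{t+T_i}$-measurable, and $|U_t|\le2k^4$. By the induction hypothesis,
\[
\E(U_t\mid\F_t)=0,\qquad\E(U_t^2\mid\F_t)\le i^4\pi_i\le1/T_i.
\]
So the terms in one residue class modulo $T_i$ are martingale differences, and there are at most $2T_k/T_i$ of them. Take $a=1/\big(2k^4(T_i+\sqrt{T_k})\big)$, so that $|aT_iU_t|\le1$. Apply Jensen's inequality to the average over the $T_i$ classes, and use $e^x\le1+x+x^2$ for $|x|\le1$ within each class. This gives
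\[
\E\exp\Big(\pm a\sum_{t<n}U_t\Big)\le\exp(2a^2T_k)\le e.
\]
Hence $|\sum_{t<n}U_t|\le2k^8(T_i+\sqrt{T_k})$ except with probability $2e^{1-k^4}$.

The union of the exceptional events over $n\le T_k$ and $i<k$ has probability at most $6kT_ke^{-k^4}\le\pi_k/k^4$. Outside it, (\ref{law}) gives
\[
\max_{n\le T_k}|D(n)|\le1+\frac{Ck^8}{\delta_{k-1}}\Big(\sqrt{T_k}+\sum_{i<k}\delta_{i-1}T_i\Big).
\]
Since $\delta_{k-1}^2R_{k-1}\ge1$, we have $\sqrt{T_k}\le2^{-k/2}\delta_{k-1}R_k$. The last sum is empty if $k=\kappa$. Otherwise it is at most $2\delta_{k-2}T_{k-1}\le k^{-19}\delta_{k-1}R_k$. For $\kappa$ large, we conclude that $\max_{n\le T_k}|D(n)|\le\epsilon R_k$.

\medskip
\emph{Step 3: relaxation.} We work on this event, with $t\le T_k$. By (\ref{lipv}) and (\ref{ma}),
\begin{equation}\label{slow}
|v_k(t)-v_k(0)|\le T_k(k+1)^4/R_{k+1}\le\epsilon.
\end{equation}
So $x(t)=m_k(t)-D(t)/R_k-v_k(0)$ is within $2\epsilon$ of $m_k(t)-v_k(t)$. Its increments are
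\[
x(t+1)-x(t)=\big(v_{k-1}(t)-m_k(t)\big)/R_k,
\]
and their absolute value is at most $k^4/R_k\le\epsilon$. If $x(t)\le2\epsilon$, then $x(t+1)\le3\epsilon$. If $x(t)>2\epsilon$, then $m_k(t)>v_k(t)$, so that $w_k(t)\ge v_k(t)\ge\min I_k$ and $r_k^+(t)=0$. In that case
\[
v_{k-1}(t)-m_k(t)\le w_k(t)-m_k(t)\le-2^{-k}\big(x(t)-2\epsilon\big).
\]
Recall that $2^{-k}/R_k=k/T_k$. In both cases, $(x(t+1)-3\epsilon)^+\le(1-k/T_k)(x(t)-3\epsilon)^+$. The same argument applies to $-x$. Thus $|x(t)|\le3\epsilon+e^{-kt/T_k}|x(0)|$, which gives (\ref{trk}).
\end{dem}

\paragraph{Proof of Theorem \ref{never}}
By Lemma \ref{fix}, the restriction of $f$ to $\N_0^\N$ has Lipschitz coefficients $\alpha_j=(1+\varepsilon)\sum_k\beta_ke_{k,j}$, whose sum is $1+\varepsilon$. Let $1<\gamma<3/2$. Since $e_{k,j}\le C_\gamma R_k^{\gamma-1}j^{-\gamma}$,
\[
\alpha_j\le Cj^{-\gamma}\sum_k\delta_{k-1}R_k^{\gamma-1}.
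\]
The series converges, because the ratio of consecutive terms is $2^{-k}(4^{k+1}(k+1)^{20})^{\gamma-1}\to0$.

We shall use twice the inequality
\begin{equation}\label{near}
|v_{k-1}-\mu|\le|m_k-\mu|+2^{-k}k^4\quad\text{on }\Omega,
\end{equation}
which follows from (\ref{vk}) and $\phi_k(\mu)=\mu$.

\medskip
(a) Let $\Omega_\mu=\{y:m_k(y)\to\mu\}$. A stationary ergodic past with mean $\mu$ lies in $\Omega_\mu$ almost surely. Indeed, Ces\`aro convergence implies Abel convergence, so the ergodic theorem gives $\limsup m_k\le\mu$ and $\liminf m_k\ge\E\min(Y_0,K)$ for every $K$. It is therefore enough to prove (a) under $P^y$ for $y\in\Omega_\mu$.

By (\ref{near}), $v_k(0)\to\mu$. By (\ref{trk}), (\ref{slow}) and the Borel--Cantelli lemma, $\max_{t\le T_k}|m_k(t)-\mu|\to0$ almost surely. Using (\ref{near}) again, $\max_{t\le T_{k+1}}|v_k(t)-\mu|\to0$. Now $\sum_kT_{k+1}\pi_k<\infty$. By (\ref{cons}) and (\ref{fam}), almost surely for all large $k$,
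\[
|m_k(t)-v_k(t)|\le\eta_k\ \text{ for }T_k\le t\le T_{k+1},\qquad Y_t\le k^4\ \text{ for }1\le t\le T_{k+1}.
\]
It follows that
\begin{equation}\label{unif}
\max_{0\le t\le T_{k+1}}|m_k(t)-\mu|\xrightarrow[k\to\infty]{a.s.}0.
\end{equation}
For large $k$ and $T_k\le n\le T_{k+1}$, summing (\ref{ma}) gives
\[
\frac1n\sum_{t=1}^nY_t=\frac1n\sum_{t=0}^{n-1}m_k(t)+\frac{R_k}n\big(m_k(n)-m_k(0)\big).
\]
Since $R_k\le n$, the right-hand side tends to $\mu$ by (\ref{unif}).

\medskip
(b) Take $y\in\Omega_\mu$, and let $\Pi$ be a weak limit point of the Ces\`aro averages of the laws of $\xi_t$ under $P^y$. It exists and is invariant, because $\Omega$ is compact and $P_f$ preserves continuity. Put $\epsilon_i=\sum_{l\ge i}(\eta_l+2^{-l}l^4)$. Let $k>i$ and $T_k\le t\le T_{k+1}$. By (\ref{cons}), except with probability $\sum_{l\ge i}\pi_l$, we have $|m_l(t)-v_l(t)|\le\eta_l$ for all $i\le l<k$. Repeated use of (\ref{near}) then gives $|m_i(t)-\mu|\le\epsilon_i+|m_k(t)-\mu|$. By (\ref{unif}) and the portmanteau theorem,
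\[
\Pi\big(|m_i-\mu|>2\epsilon_i\big)\le\sum_{l\ge i}\pi_l.
\]
The Borel--Cantelli lemma gives $\Pi(\Omega_\mu)=1$. Some ergodic component of $\Pi$ is therefore carried by $\Omega_\mu$. It defines a stationary ergodic autoregression with link $f$, whose mean is $\mu$ by the proof of (a). \eop

\paragraph{Proof of Corollary \ref{corinfo}}
The pre-change series is i.i.d.\ Poisson with mean $\mu$, so Theorem \ref{never}(a) applies. The sample means are bounded in $L^2$, hence $n^{-1}\sum_{t=1}^n\E Y_t\to\mu$. This gives the first claim. The information equals $n^{-1}\sum_{t=1}^n\lambda_t$. It has the same limit as the sample mean, because the $Y_t-\lambda_t$ are martingale differences with bounded variances. \eop

\paragraph{Proof of Corollary \ref{corbin}}
Since $J\subset(0,1)$, the Bernoulli laws satisfy (\ref{fam}), with $\tau_k=0$. The construction and the proof of Theorem \ref{never} used nothing else about $\nu_\lambda$. The oscillation of the kernel at lag $j$ is at most $\alpha_j$. Its $n$th variation, that is, its largest change between two pasts which share $n$ coordinates, is at most $\sum_{j>n}\alpha_j=O(n^{1-\gamma})$ for every $1<\gamma<3/2$. \eop

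\end{document}
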